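# The Reserve Capacity of a Power Grid with Redundancy: Sharp SAT–UNSAT Threshold for Many Ancillary Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution grid model of Zdeborová, Decelle and Chertkov. There are $M$ generators and $DM$ consumers with indivisible demands, and $RM$ of the consumers can be switched to a second generator. Demands are independent and have a common bounded density on a compact interval of positive numbers. We let $M\to\infty$ first and then $R\to\infty$ with $D/R$ convergent, under two explicit inequalities that limit the spread of the demands. For the random regular grid we prove that the reserve per generator needed to avoid every overload is $(1+o(1))\,C\sqrt R\,2^{-R}$, and we find the constant $C$. No grid with the same number of lines improves on this by more than a constant factor. On the random grid, every control rule of bounded range fails already at reserve $R^{-2-\delta}$, for each fixed $\delta>0$. A grid assembled from blocks of logarithmic size attains the threshold of the random grid with control in time polynomial in $M$.

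## 1. Introduction

A generator that serves a fixed group of consumers must be able to meet their joint peak demand. Ancillary lines allow some consumers to be moved to other generators, so that fluctuations can cancel. How close to the mean demand can the installed capacity be brought, with a given number of lines, if no generator in a very large grid may be overloaded?

Zdeborová, Decelle and Chertkov [1] introduced a model for this question and compared its redundancy with that of Shannon's coding theorem. They predicted a transition between a satisfiable (SAT) and an unsatisfiable (UNSAT) phase. They located it numerically for small degrees, from the Bethe entropy of belief propagation, and tested two control heuristics. The same methods were applied to renewable generation in [2].

We determine the threshold asymptotically when the number $R$ of ancillary lines per generator is large and proportional to the number $D$ of consumers per generator. For bounded, continuously distributed demands satisfying conditions (1) below, the reserve above the mean load is asymptotic to an explicit multiple of $\sqrt R\,2^{-R}$. Thus each additional line per generator asymptotically halves the reserve, even when it is far smaller than the demand of one consumer. We also prove a converse for arbitrary grids, and we show that local control needs an exponentially larger reserve.

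The closest rigorous results concern other regimes. For equal demands the problem is graph orientability [3]. For divisible demands it is a flow problem, studied on random graphs in [4] and as a design problem in [5, 6]; in particular, [6] proves that random regular designs are asymptotically optimal for divisible Bernoulli demands. Rounding a divisible solution as in [7] can cost a whole consumer per generator. Weighted two-choice allocation has been analyzed online [8]. Exponentially accurate balance is classical in number partitioning [9, 10, 11], where there is a single constraint. Here the number of constraints tends to infinity at fixed degree, and every one of them must hold.

Our proof builds a *belief* at each generator, that is, a probability law on its switches. It turns these beliefs into a configuration by the second moment method and then repairs the few remaining overloads. The entropy form of the second moment condition is that of Backhausz, Bordenave and Szegedy [12]. Weighting solutions and conditioning on neighborhoods follow [13, 14, 15], the use of concentration follows [16], and the repair is an absorption argument in the sense of [17]. The main new ingredients are an information inequality for subset-sum constraints, a flow that moves entropy between generators, and escape routes along which the demands increase.

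Section 2 defines the model and states the results. Section 3 treats a single generator, and Section 4 locates the transition. Control is discussed in Section 5 and open questions in Section 6.

## 2. Grid model

Greek letters denote generators and Latin letters denote consumers. Let $1\le R\le D$ and $n=2R$. Generator $\alpha$ has $D-R$ dedicated consumers, with total demand $B_\alpha$. The other $RM$ consumers are the edges of an $n$-regular graph $G$ on the generators. Every such graph arises from the construction of [1], since it has an Eulerian orientation. In the *random grid*, $G$ is a uniformly random simple $n$-regular graph.

A configuration $\sigma$ assigns each edge $i=\alpha\beta$ to one endpoint, which *serves* it. Thus $\sigma_{i\alpha}\in\{0,1\}$ and $\sigma_{i\alpha}+\sigma_{i\beta}=1$. The load of $\alpha$ is $B_\alpha+\sum_{i\in\partial\alpha}\sigma_{i\alpha}x_i$.

The demands $x_i$ are independent, with a fixed bounded density on $[a,b]$, where $0<a<b$. Write $\bar x$, $v$ and $m_2$ for their mean, variance and second moment. Let $\varsigma$ satisfy $\mathbb E e^{\lambda(x-\bar x)}\le e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$. The demands are *SAT at reserve $\varepsilon$* if some configuration has all loads at most $D\bar x+\varepsilon$.

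Throughout, $D/R\to k\in[1,\infty)$ as $R\to\infty$, and we assume
$$(k-1)\,b<k\bar x,\qquad 3(k+1)\,\varsigma^2\le\bar x^2. \tag{1}$$

The first inequality is the large-$R$ form of the local obstruction noted in [1]. If it is strictly reversed, dedicated demand alone forces a reserve of order $R$. For the flat-box law of [1], with width $\Delta$ and no idle consumers, one can take $\varsigma^2=\Delta^2/12$. Then (1) reads $(k-1)\Delta<2\bar x$ and $(k+1)\Delta^2\le4\bar x^2$. For $k\ge3$ the second inequality follows from the first.

Define
$$\varepsilon_R=e^{\Gamma-1}\sqrt{\pi m_2R}\;2^{-R},\qquad \Gamma=\Big(k-\frac12\Big)\frac v{m_2}. \tag{2}$$

**Theorem 1 (threshold).** *Assume (1). For every $\gamma\in(0,1)$ and all large $R$ there is $c_R>0$ such that, with probability tending to one as $M\to\infty$, the random grid has the following properties.*

*(a) At reserve $(1+\gamma)\varepsilon_R$, the demands are SAT with probability at least $1-e^{-c_RM}$.*

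*(b) At reserve $(1-\gamma)\varepsilon_R$, they are SAT with probability at most $e^{-c_RM}$.*

**Theorem 2 (all grids).** *There is $c_0>0$, depending only on $k$ and the demand law, such that the following holds for large $R$ and some $c_R>0$. On any bipartite grid with $M$ generators, $DM$ consumers and at most $(D+R)M$ lines, the demands are SAT at reserve $c_0\varepsilon_R$ with probability at most $2e^{-c_RM}$.*

A *local rule* sets each switch by a fixed measurable function of a neighborhood of bounded radius, its demands, and independent random labels. The radius may depend on $R$, but not on $M$.

**Theorem 3 (local control).** *Let $\delta\in(0,1)$ and let $R$ be large. On the random grid at reserve $R^{-2-\delta}$, every local rule overloads at least $R^{-4}M$ generators with probability tending to one.*

**Conventions.** Logarithms are natural, $h$ is the binary entropy, $|\cdot|$ is the Euclidean norm on vectors, and $L=R\log2$. Constants $c,C$ do not depend on $R$ or $M$. The notation $o(\cdot)$ refers to $R\to\infty$, except that $o(M)$ refers to $M\to\infty$ at fixed $R$.

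We generate $G$ by pairing numbered half-edges uniformly at random. The result is simple with probability bounded below in $M$, and is then uniform. For $u\le M/4$, the probability that some $u$ vertices span at least $j$ edges is at most
$$(eM/u)^u\,\big(enu^2/(jM)\big)^j. \tag{3}$$

Call $G$ *good* if it is simple and satisfies the following conditions.

- **(G1)** All adjacency eigenvalues except the largest have modulus at most $3\sqrt n$.
- **(G2)** Every set of $u$ vertices, $1\le u\le n^{-2n}M$, spans fewer than $(1+1/n)u$ edges.
- **(G3)** There are at most $\sqrt M$ cycles of length at most $\log\log M$.

For large $R$, the random grid is good with probability tending to one. Friedman's theorem [21] bounds the eigenvalues in (G1) by $2\sqrt{n-1}+1$. For (G2), the bound (3) is at most $[Cn(u/M)^{1/n}]^u$, and the sum of these terms tends to zero. A first moment count gives (G3).

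A property holds *with overwhelming probability* (w.o.p.) if the probability that $G$ is good and the property fails is exponentially small in $M$. By Markov's inequality, it suffices to prove that the demands are w.o.p. SAT in Theorem 1(a) and w.o.p. UNSAT in Theorem 1(b).

A quantity is *local* if it is computed by a number of rounds of message passing that does not depend on $M$. By (G3) and the bounded differences inequality, the average of a bounded local quantity is w.o.p. within any fixed tolerance of its expectation on the $n$-regular tree. We use this without further comment.

To *round* a demand is to increase it to the next point of the grid that divides $[a,b]$ into $16^n$ equal parts. Rounding increases each load by at most $\varrho=(D+R)b\,16^{-n}$.

## 3. Beliefs at a single generator

In this section $x=(x_1,\dots,x_n)$ lists the shared demands of one generator, $B$ is its dedicated load, and $\sigma\in\{0,1\}^n$. Its *imbalance* is
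$$\xi=B+\tfrac12\sum_i x_i-D\bar x,$$
which has mean zero and variance $(D-R/2)v$.

If $z_1,\dots,z_r$ are linearly independent integer vectors, then
$$\mathbb P\big(|z_j\cdot x|\le s\text{ for all }j\big)\le(Cs)^r. \tag{4}$$
To see this, choose an invertible $r\times r$ minor, whose determinant has modulus at least one, and condition on the other coordinates.

### 3.1 Subset sums

For $q\in[0,1]^n$, let $P_q$ be the product law with means $q$. Let $\mathcal N_q$ be the normal density with mean $x\cdot q$ and variance $V_q=\sum x_i^2q_i(1-q_i)$. Let $f_{q,s}$ be the density of $x\cdot\sigma$, with $\sigma\sim P_q$, after adding independent noise with the triangular density on $[-s,s]$.

Say that $q$ is *$\delta$-close* to a number $p$ if $|q_i-p|\le\delta$ for all but $\delta n$ indices. Let $\mathcal E(p,s)$ be the event that $\|f_{q,s}-\mathcal N_q\|_\infty\le n^{-0.9}$ for every $q$ that is $\delta$-close to $p$. Put $\kappa_p=2/\pi+(1-2/\pi)|2p-1|$.

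**Lemma 4.** *For each $\eta\in(0,1/2)$ there is $\delta>0$ with the following property. For any fixed $p\in[\eta,1-\eta]$, any fixed bounded demand density on $[a,b]$, all large $n$ and all $s\in(0,1]$,*
$$\mathbb P(\mathcal E(p,s)\text{ fails})\le4^{-n}+(\kappa_p+\eta)^n/s.$$

*Proof.* Take $\delta\le\eta/2$, so that $V_q\ge cn$. Put $\phi_p(u)=1-p+pe^{\mathrm iu}$. The Fourier transform of $f_{q,s}$ is $\prod_i\phi_{q_i}(\theta x_i)$ times a factor which is $1+O(\theta^2)$ and is bounded by $C/(1+s^2\theta^2)$. We split the inversion integral into three ranges, using a large constant $\Theta$.

For $|\theta|\le1/b$, Taylor expansion bounds the difference from the normal transform by $C(n|\theta|^3+\theta^2)e^{-cn\theta^2}$. Its integral is $O(1/n)$. The normal transform contributes $O(e^{-cn})$ outside this range.

For $1/b\le|\theta|\le\Theta$, call $\theta$ bad if $|\sin(\theta x_i/2)|\le\zeta$ for at least $n/2$ indices. This has probability at most $2^n(C\zeta)^{n/2}\le8^{-n}$ for a small constant $\zeta$. So the bad frequencies have measure at most $1/n$, except with probability $4^{-n}$. At the other frequencies the product is at most $e^{-cn}$, uniformly in $q$, because $|\phi_p(u)|^2=1-4p(1-p)\sin^2(u/2)$.

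For $|\theta|>\Theta$, use the uniform bound
$$\prod_i|\phi_{q_i}(\theta x_i)|\le(2\delta)^{-\delta n}\prod_i\big(|\phi_p(\theta x_i)|+2\delta\big).$$
By the Riemann–Lebesgue lemma, $\mathbb E|\phi_p(\theta x_1)|$ tends to the mean of $|\phi_p|$ over a period as $|\theta|\to\infty$. This mean is convex in $p$, equals $2/\pi$ at $p=1/2$, and equals $1$ at $p=0,1$. Hence it is at most $\kappa_p$.

For large $\Theta$, the expectation of our bound on this part of the integral is at most $Cs^{-1}[(2\delta)^{-\delta}(\kappa_p+3\delta)]^n$. This is below $(\kappa_p+\eta)^n/(ns)$ if $\delta$ is small in terms of $\eta$. Markov's inequality finishes the proof. ∎

The next lemma shows that a generator which is allowed to choose its own consumers wastes very little capacity.

**Lemma 5.** *There is $\delta_0>0$ with the following property. Let $Y$ be the least number such that, for every $t\in[D\bar x-2b,D\bar x+b]$, every prescription of at most $\delta_0n$ coordinates of $\sigma$ has a completion with $B+x\cdot\sigma\in[t-Y,t]$. For large $R$ we have $Y\le Cn$, and $\mathbb EY=o(2^{-R})$.*

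*Proof.* For small $\delta_0$, the completion by zeros has load at most $t$, by (1). Hence $Y\le Cn$.

For $p\in[0,1]$ put $u=2p-1$ and $Z_p=B+p\sum x_i-D\bar x$. Then $\mathbb EZ_p=uR\bar x$. With $\lambda=3u/\bar x$, condition (1) gives
$$\mathbb Ee^{-\lambda Z_p}\le\exp\big(-3u^2R+\tfrac12\lambda^2\varsigma^2(D+R)\big)\le e^{-(3/2-o(1))u^2R}.$$
Tilting by $e^{-\lambda Z_p}$ leaves the $x_i$ independent, with a fixed bounded density. For $p\in[\eta,1-\eta]$, Lemma 4 therefore yields
$$\mathbb P\big(uZ_p\le0,\ \mathcal E(p,s)\text{ fails}\big)\le e^{-(3/2-o(1))u^2R}\big(4^{-n}+(\kappa_p+\eta)^n/s\big).$$
Now $\sqrt2\kappa_p\le0.901+0.514|u|<1+\frac34u^2\le e^{3u^2/4}$. For small $\eta$, the last probability is thus at most $C2^{-(1+c)R}/s$.

Let $p_*$ be the real solution of $Z_{p_*}=0$. The exponential moment bound gives $\mathbb P(p_*\notin[\eta,1-\eta])\le4^{-R}$ for small $\eta$. Otherwise move $p_*$ toward $1/2$ to a point $p$ of a fixed grid of mesh $\delta/2$ containing $1/2$. Then $uZ_p\le0$.

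Let $q$ agree with the prescription and be constant elsewhere, with $B+x\cdot q=t-s$. The constant is $p_*+O(\delta_0)+o(1)$, so $q$ is $\delta$-close to $p$ when $\delta_0$ is small. On $\mathcal E(p,s)$ we have $f_{q,s}(x\cdot q)>0$, so some completion has load in $[t-2s,t]$.

Summing over the grid gives $\mathbb P(Y>2s)\le C2^{-(1+c)R}/s$ for $s\le1$. Together with $Y\le Cn$, this gives $\mathbb EY=O(n2^{-(1+c)R})$. ∎

From now on, $\delta$ in the definition of closeness is the value given by Lemma 4 for $\eta=0.01$. Call $(B,x)$ *regular* if it has the following properties.

- **(R1)** $|\xi|\le n^{0.7}$ and $|\sum x_i^2-nm_2|\le n^{0.7}$.
- **(R2)** $\mathcal E(1/2,2^{-1.1R})$ holds.
- **(R3)** $|z\cdot x|>2^{-0.9R}$ for all nonzero $z\in\{0,\pm1\}^n$ with at most $n/20$ nonzero entries.
- **(R4)** For every product law $Q$, every interval $\mathcal I$ of length $n2^{-R}$ and every $u\ge0$,
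$$\log\#\{\sigma:\ x\cdot\sigma\in\mathcal I,\ Q(\sigma)\ge e^{-u}\}\le\min\{L,(u-L)_+\}+2n^{0.6}.$$

**Lemma 6.** *The data are regular with probability at least $1-e^{-cn^{0.4}}$.*

*Proof.* Hoeffding's inequality gives (R1). Lemma 4 gives (R2), since $(2/\pi+0.01)^2\,2^{1.1}<1$. For (R3), apply (4) to each of the at most $e^{0.24n}$ vectors $z$.

For (R4) it suffices to treat $u\le2L$, because the uniform law with $u=2L$ counts all $\sigma$. Round $u$ up to an integer, and round all one-coordinate probabilities of $Q$ up to multiples of $1/n$. This enlarges $\{Q\ge e^{-u}\}$ to one of $e^{O(n\log n)}$ deterministic sets, of size at most $e^{u+3}$. Split each such set into as few blocks of size at most $e^{L-n^{0.6}}$ as possible.

Put $r=\lceil n^{0.6}\rceil$. By (4), a given block contains $r+1$ affinely independent points whose sums lie in a common interval of length $n2^{-R}$ with probability at most
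$$e^{(L-n^{0.6})(r+1)}(Cn2^{-R})^r\le e^{-n^{1.2}/2}.$$
With probability at least $1-e^{-n}$, this happens in no block. An affine space of dimension less than $r$ contains at most $2^r$ points of the cube. Multiplying $2^r$ by the number of blocks in the set gives (R4). ∎

Suppose that $\varepsilon$ is a fixed multiple of $\varepsilon_R$. Let $g$ be a fixed continuous function of compact support, or $g(z)=e^{-z}\mathbf 1_{z\ge0}$. For regular data, (R2) implies
$$\mathbb E_{P_q}\,g\Big(\frac{t-x\cdot\sigma}{\varepsilon}\Big)=\varepsilon\Big(\mathcal N_q(t)\int g+o(n^{-1/2})\Big), \tag{5}$$
uniformly in $t$ and in all $q$ that are $\delta$-close to $1/2$. Indeed, the added noise is $o(\varepsilon)$, and $\mathcal N_q$ has Lipschitz constant $O(1/n)$. Rounding changes subset sums by at most $\varrho$. So (5) also holds for rounded regular data, as do (R1), (R3) and (R4) up to immaterial factors of two in the tolerances and interval lengths.

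### 3.2 Beliefs with prescribed marginals

Fix $\gamma>0$ and an integer $m$. Put
$$\varepsilon=e^{3\gamma}\varepsilon_R,\qquad A=\log\frac{e\,\varepsilon}{\sqrt{\pi m_2R}}=3\gamma+\Gamma-L. \tag{6}$$

**Proposition 7.** *Let $x$ come from rounding regular data. Let $p\in[0,1]^n$ have at most $2n^{0.95}$ entries in $\{0,1\}$, and let its other entries, called free, be $\frac12+O(n^{-0.05})$. A set $\Pi$ of $\lceil n^{0.4}\rceil$ free indices may also be given. For large $R$ there is a law $\mu$ on $\{0,1\}^n$, with means exactly $p$, that has the following properties.*

*(i) On the support of $\mu$ we have $x\cdot\sigma\le x\cdot p+(1+o(1))\varepsilon$. If $\Pi$ is given, at least $m$ of its coordinates equal one.*

*(ii) Suppose that $w_i=\frac12+O(n^{-0.05})$ and $\sum_i(1-w_i)h(p_i)+A\ge3\gamma/2$. Then every coupling $(\sigma,\tau)$ of $\mu$ with itself satisfies the mutual information inequality*
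$$I(\sigma;\tau)\ge\sum_iw_i\,I(\sigma_i;\tau_i). \tag{7}$$

*Proof.* **Construction.** Choose a continuous probability density $g$ with compact support in $[0,\infty)$, with mean one and with $g(z)\le e^{\gamma-z}$. A small perturbation of a truncated exponential density will do.

Let $\mathcal V$ be the space of vectors that are supported on the free indices and orthogonal to $x$. For $q\in p+\mathcal V$ with $|q-p|\le1/4$, and for $|\zeta|\le1$, put
$$z(\sigma)=1+\zeta+\frac{x\cdot(p-\sigma)}{\varepsilon},\qquad \nu(\sigma)\propto P_q(\sigma)\,g(z(\sigma)).$$
By (5), the normalizing constant is $(1+o(1))\varepsilon/\sqrt{\pi m_2R}$, and $\mathbb E_\nu z=1+o(1)$.

Tilting $P_q$ by $e^{\lambda\cdot\sigma}$ gives a product law $P_{q'}$ with $|q_i'-q_i|\le|\lambda_i|/4$. If $|\lambda|^2\le\delta_1n$ for a small constant $\delta_1$, then $q'$ is $\delta$-close to $1/2$ and $V_q/V_{q'}\le1+C|\lambda|/\sqrt n$. Apply (5) to $q'$, bound $\mathcal N_{q'}$ by its maximum, and use Hoeffding's lemma for $P_q$. This gives
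$$\log\mathbb E_\nu e^{\lambda\cdot(\sigma-q)}\le\big(\tfrac18+o(1)\big)|\lambda|^2+o(1)\qquad(|\lambda|^2\le\delta_1n). \tag{8}$$

Taking $\lambda=-\mathbf 1_\Pi$ shows that $\Pi$ contains at least $m$ ones with probability $1-o(1)$. Condition $\nu$ on this event. All the preceding estimates remain valid.

Let $\bar\sigma$ be the mean of $\nu$. By (8) and Jensen's inequality, $|\bar\sigma-q|=o(1)$. The continuous map
$$(q,\zeta)\longmapsto\big(p+\operatorname{proj}_{\mathcal V}(q-\bar\sigma),\ \mathbb E_\nu z-1\big)$$
therefore sends its domain into itself, and has a fixed point by Brouwer's theorem. At that point $\zeta=o(1)$, $x\cdot(\bar\sigma-p)=0$ and $\operatorname{proj}_{\mathcal V}(\bar\sigma-p)=0$. Hence $\bar\sigma=p$. Let $\mu$ be the corresponding law. It satisfies (i).

We need two further properties of $\mu$. Since $-\log g(z)\ge z-\gamma$ and $-\mathbb E_\mu\log P_q\ge\sum h(p_i)$, we have $H(\mu)\ge\sum h(p_i)+A-\gamma-o(1)$. Under the hypothesis of (ii), it follows that
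$$H(\mu)\ge\sum_iw_ih(p_i)+\gamma/4. \tag{9}$$

Also, the additive error in (8) can be removed:
$$\log\mathbb E_\mu e^{\lambda\cdot(\sigma-p)}\le\big(\tfrac18+o(1)\big)|\lambda|^2\qquad(|\lambda|^2\le\delta_1n). \tag{10}$$
Indeed, (8) holds with $p$ in place of $q$, because $|p-q|=o(1)$. Let $X$ be the component of $\sigma-p$ along a unit vector. Then $\mathbb EX=0$ and $\mathbb Ee^{tX}\le e^{t^2/8+\eta_n}$ for $|t|\le1$, where $\eta_n\to0$. This settles $|t|\ge t_0=\eta_n^{1/4}$. For smaller $t$, use
$$\mathbb EX^2\le2t_0^{-2}\big(\mathbb E\cosh(t_0X)-1\big)\le\tfrac14+o(1),\qquad \mathbb Ee^{tX}\le1+\tfrac12t^2\,\mathbb EX^2+C|t|^3.$$

**Proof of (7).** Put $I_i=I(\sigma_i;\tau_i)$ and $H_i=H(\tau_i\mid\sigma_i)$. Write $I_*=\sum I_i$ and $H_*=\sum H_i$, so that $I_*+H_*\le2L$. Define
$$Q_\sigma(\tau)=\prod_i\mathbb P(\tau_i\mid\sigma_i),\qquad \ell=-\log Q_\sigma(\tau).$$
Then $\mathbb E\ell=H_*$. At a free index, the two conditional flip probabilities agree up to a factor $1+o(1)$, since both marginals equal $p_i=\frac12+o(1)$. Fix a sufficiently small constant $\delta_2$.

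*Case 1: $I_*\le\delta_2n$.* At free indices, let $\tilde\sigma_i,\tilde\tau_i$ be the standardized variables and let $\rho_i$ be their correlation. Pinsker's inequality gives $|\rho|^2\le CI_*$. Put $F=\sum\rho_i\tilde\sigma_i\tilde\tau_i$. The variational formula for relative entropy, with (10) applied conditionally on $\sigma$, gives
$$I(\sigma;\tau)\ge\mathbb EF-\log\mathbb E_{\mu\otimes\mu}e^F\ge\big(\tfrac12-o(1)\big)|\rho|^2.$$
On the other hand, $I_i$ is the mean of $(1+z)\log(1+z)-z$ under the independent coupling, with $z=\rho_i\tilde\sigma_i\tilde\tau_i$. This function is at most $z^2$, and at most $z^2/2$ for $z\ge0$. Thus $I_i\le(\frac34+o(1))\rho_i^2$, and (7) follows.

*Case 2: $H_*\le\delta_2n$.* Let $\eta=4^{-240}$. If $\delta_2$ is small, then at all but $n/40$ indices the less likely value of $\tau_i$ has probability at most $\eta$, given either possible value of $\sigma_i$. By (R3), distinct points of the support of $\mu$ differ at more than $n/20$ indices. So for each $\sigma$, all support points $\tau$ except at most one satisfy $Q_\sigma(\tau)\le\eta^{n/80}$. The Gibbs inequality gives
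$$H(\tau\mid\sigma)\le\tfrac13\mathbb E\ell+\mathbb E\log\sum_{\tau\in\operatorname{supp}\mu}Q_\sigma(\tau)^{1/3}\le\tfrac13H_*+2^{-n}.$$
Subtracting this from (9) proves (7).

*Case 3: $I_*,H_*>\delta_2n$.* At least $\delta_2n/2$ indices have $H_i\ge\delta_2/2$. At those indices all conditional probabilities are bounded away from one. Hence $\ell\ge2cL$ always, for some constant $c\in(0,1)$. Consequently
$$\min\{L,(\ell-L)_+\}=\tfrac12\ell-\tfrac12\min\{\ell,|2L-\ell|\}\le\tfrac12\ell-\tfrac c2(2L-\ell).$$
Given $\sigma$, describe $\tau$ by first giving $\min\{\lceil\ell\rceil,n\}$ and then choosing among the points counted by (R4). This shows that
$$H(\tau\mid\sigma)\le\tfrac12H_*-\tfrac c2I_*+O(n^{0.6}).$$
Since $\sum w_iH_i=\frac12H_*+o(n)$, subtracting from (9) again proves (7). ∎

## 4. Average Bethe entropy and the SAT–UNSAT transition

### 4.1 The UNSAT phase

*Proof of Theorem 1(b).* In this proof let $\varepsilon=(1-\gamma)\varepsilon_R$. Round the demands, and let $z_\alpha$ be $D\bar x+\varepsilon+\varrho$ minus the rounded load of $\alpha$. Define
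$$W=\sum_\sigma\prod_\alpha e^{-z_\alpha/\varepsilon}\,\mathbf 1_{z_\alpha\ge0}.$$
The sum $\sum z_\alpha$ does not depend on $\sigma$, and w.o.p. it is at most $(1+o(1))\varepsilon M$. In that case, satisfiability implies $W\ge e^{-(1+o(1))M}$.

Condition on the rounded dedicated loads and on the rounded demand at each half-edge. Half-edges of equal demand are then paired uniformly. In a class of size $2j$, a given $0/1$ labeling has opposite labels on every pair with probability at most $2^j/\binom{2j}j\le(2j+1)2^{-j}$. The conditional mean of $W$ is therefore at most
$$e^{o(M)}\,2^{-RM}\prod_\alpha N_\alpha,\qquad N_\alpha=\sum_{\sigma\in\{0,1\}^n}e^{-z_\alpha/\varepsilon}\,\mathbf 1_{z_\alpha\ge0}.$$
For regular data, (5) gives
$$N_\alpha\le\frac{2^n\varepsilon}{\sqrt{\pi m_2R}}\Big(e^{-\xi_\alpha^2/(m_2R)}+o(1)\Big).$$
For other data use $N_\alpha\le2^n$ and Lemma 6. By the central limit theorem, $\xi/\sqrt{m_2R}$ tends to a centered normal variable of variance $\Gamma$. Hence w.o.p.
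$$\frac1M\log\Big(2^{-RM}\prod_\alpha N_\alpha\Big)\le L+\log\frac{\varepsilon}{\sqrt{\pi m_2R}}-\Gamma+o(1)=\log(1-\gamma)-1+o(1).$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* Let $\varepsilon=c_0\varepsilon_R$, and define $W$ as above, without rounding and without $\varrho$. We may assume that each consumer $i$ has $d_i\ge1$ lines. There are $\prod d_i\le\prod2^{d_i-1}\le2^{RM}$ configurations.

In a fixed configuration the loads are independent. A sum of $j\ge1$ demands has density at most $C/\sqrt j$, by the local limit theorem for bounded densities. So a generator serving at least $D\bar x/(2b)$ consumers contributes a factor of mean at most $C\varepsilon/\sqrt R$. The same bound holds for the other generators, since they have $z_\alpha\ge D\bar x/2$. Thus $\mathbb EW\le(Cc_0)^M$.

Except with exponentially small probability, the total demand is at least $M(D\bar x-\varepsilon)$. Satisfiability then forces $W\ge e^{-2M}$. Choose $c_0$ small and apply Markov's inequality. ∎

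### 4.2 The SAT phase: escape routes

The rest of this section proves Theorem 1(a). Take $\varepsilon$ as in (6), and put $j_0=\lceil3b/a\rceil$ and $m=2j_0+2$. Since $\gamma$ is arbitrary, it suffices to obtain loads at most
$$y=D\bar x+e^{4\gamma}\varepsilon_R.$$

Make each generator a *sink* independently with probability $2^{-R}$. A sink carries an extra dummy load $b$, which counts as part of its load until the last step.

Let $J$ be the largest integer with $\omega:=3^J2^{-R}\le n^{-1/2}$. Then $\omega>n^{-1/2}/3$ and $3J/n<0.95$. Starting from the largest demands, form consecutive *bins* $1,\dots,J$, each of probability $3/n$. An edge whose demand lies below all the bins is *light*.

Let $\mathcal L_0$ be the set of sinks. Let $\mathcal L_j$ consist of the vertices that lie in no earlier layer and are joined to $\mathcal L_{j-1}$ by an edge of bin $j$. Each such vertex selects its first such edge and serves it. We call these edges *reserved*. They form a forest rooted at the sinks, and demands increase along every path toward a root.

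We claim that, on the tree, a vertex lies in this forest with probability at most $2\omega$. Moreover, the root of a branch, which has $n-1$ children, lies in the layer $\mathcal L_J$ of that branch with probability at least $\omega/3$.

To prove this, call a path $\alpha_j,\dots,\alpha_0$ a *ladder* if $\alpha_0$ is a sink and each edge $\alpha_l\alpha_{l-1}$ is in bin $l$. The expected number of ladders of length $j$ from a vertex is at most $3^j2^{-R}$. This gives the first bound. In a branch, the expected number of length $J$ is $(1-1/n)^J\omega\ge\omega/2$.

Call a ladder *isolated* if no $\alpha_l$ with $l\ge1$ is a sink or starts a ladder of length at most $l$ whose first edge is off the given ladder. A given ladder fails to be isolated with conditional probability at most $\sum_{l\le J}\sum_{j\le l}3^j2^{-R}\le3\omega$. An isolated ladder is the only one of its length from its starting vertex, and induction gives $\alpha_l\in\mathcal L_l$. The second bound follows.

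We now classify the generators.

- A generator belongs to the *core* $T$ if its rounded data arise from some regular data and it has at most $n^{0.9}$ edges in each bin. Otherwise it is *pinned*.
- An *exit* of a generator is a light edge joining it to a vertex of $T\cap\mathcal L_J$.
- A generator is *weak* if it is pinned or has fewer than $n^{0.4}$ exits.
- A generator is *crowded* if more than $n^{0.95}$ of its edges lead to weak generators.

A generator is pinned with probability at most $e^{-n^{0.35}}$. The layers do not use light edges. So on a rooted tree, the edges from a vertex to its children are exits of that vertex independently, each with probability at least $cn^{-1/2}$.

For each neighbor of the root, consider the event that it is pinned or has fewer than $n^{0.4}$ exits to its children. These events are independent, and each has probability at most $e^{-n^{0.3}}$. Hence
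$$\mathbb P(\text{the root is crowded})\le2^ne^{-n^{1.25}}.$$

Call a quantity *negligible* if it is at most $e^{-cn^{1.2}}M$ for some constant $c>0$. Multiplication by $e^{O(n)}$ preserves this property, and negligible sets are small enough for (G2). W.o.p. the number $M_0$ of crowded generators is negligible.

### 4.3 Consistent beliefs

Until Section 4.5 we use rounded demands. Mark each edge with its rounded demand, its bin and a random direction. Mark each vertex with its rounded dedicated load and its sink status. There are finitely many possible marks, and every construction in Sections 4.2 and 4.3 is a local function of them.

Put $\Lambda=D\bar x+2b\,2^{-R}$. Assign the unreserved edges between pinned vertices according to their directions. Each pinned vertex then sets all its remaining edges so as to maximize its load subject to the bound $\Lambda$. If this is impossible, it serves none of them. By (1), an uncrowded pinned vertex has load at most $\Lambda$.

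Lemma 5 bounds the shortfall of a pinned vertex from $\Lambda$ by $Y+\varrho$, unless the vertex is crowded or has more than $\delta_0n/2$ edges in one bin. These exceptions have probability at most $8^{-n}$, and the shortfall is always at most $Cn$. So the total shortfall of the pinned vertices is w.o.p. at most $o(2^{-R})M$.

The dummy loads total $(1+o(1))b2^{-R}M$. Hence w.o.p., however the remaining edges are divided between their endpoints,
$$\sum_{\alpha\in T}(\text{load of }\alpha-\Lambda)\le-\tfrac b2\,2^{-R}M. \tag{11}$$

The remaining edges are the unreserved edges inside $T$. Call them *free*, and call the others *fixed*. The number $F_\alpha$ of fixed edges at $\alpha$ has average $O(n^{-1/2})$. It is at most $2n^{0.95}$ at each uncrowded core vertex.

We use the next lemma twice, first to move load and then to move entropy.

**Lemma 8.** *Let $r:T\to[-n,n]$ be local, with $\sum_Tr_\alpha\le0$ w.o.p. There is a local antisymmetric function $f$ on the free edges, with*
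$$|f_{\alpha\beta}|\le C(1+|r_\alpha|+|r_\beta|)/n,$$
*such that w.o.p. $r_\alpha+\sum_\beta f_{\alpha\beta}\le4^{-n}$ outside a negligible set.*

*Proof.* Give each free edge the displayed capacity, with $C=5400$. Let $U\subset T$ with $|U|\le M/2$. By (G1),
$$\sum_\alpha\big(\deg_U(\alpha)-n|U|/M\big)^2\le9n|U|.$$
So at most $900|U|/n$ vertices have $0.6n$ or more neighbors in $U$. Remove these and the crowded vertices from $U$, and call the remainder $U'$. Each vertex of $U'$ has at least $n/3$ free edges leaving $U$, and $|U|\le2|U'|+2M_0$. Therefore
$$\sum_U|r_\alpha|\le\sum_{U'}(|r_\alpha|+1800)+2nM_0\le\operatorname{cap}(U,T\setminus U)+2nM_0.$$
For a larger set $U$, use $\sum_Ur_\alpha\le\sum_{T\setminus U}|r_\alpha|$. The max-flow min-cut theorem now gives a flow within the capacities whose positive residuals sum to at most $2nM_0$.

Thus the convex function $\Phi(f)=\sum_\alpha(r_\alpha+\sum_\beta f_{\alpha\beta})_+^2$ has a negligible minimum over the box of admissible flows. Its gradient is $4n$-Lipschitz. Run $t$ steps of projected gradient descent from zero, with step $1/(4n)$. If $f^*$ is a minimizer, the resulting value exceeds the minimum by at most $2n|f^*|^2/t\le Cn^2M/t$ [22, Theorem 3.1].

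Each step is local. Choose $t$ large in terms of $R$, so that $\Phi(f)$ is negligible. At most $16^n\Phi(f)$ residuals exceed $4^{-n}$. ∎

**Moving load.** For a free edge $i=\alpha\beta$, first give $\alpha$ the share
$$p^0_{i\alpha}=\frac12-\frac{x_i(\xi_\alpha-\xi_\beta)}{nm_2}.$$
The demand $x_i$ cancels from $\xi_\alpha-\xi_\beta$. On the tree, extending this formula to all edges gives
$$\mathbb E\sum_{i\in\partial\alpha}\big(p^0_{i\alpha}-\tfrac12\big)^2=(1+o(1))\,\frac{2(D-R/2)v}{nm_2}=\Gamma+o(1). \tag{12}$$

At an uncrowded core vertex, let $r_\alpha$ be the resulting fractional load minus $\Lambda$. At a crowded core vertex put $r_\alpha=0$. Then $|r_\alpha|=O(n^{0.95})$, and $\sum r_\alpha\le0$ by (11). At uncrowded core vertices,
$$r_\alpha=\xi_\alpha\Big(1-\frac{\sum_{i\in\partial\alpha}x_i^2}{nm_2}\Big)+\frac1{nm_2}\sum_{i=\alpha\beta}x_i^2\,\xi_\beta+O(1+F_\alpha).$$
The first term has bounded second moment, by Cauchy–Schwarz. So does the second, because on the tree its summands are independent, with means $O(1)$ and variances $O(n)$. The average of $F_\alpha^2$ over these vertices is $O(n^{0.45})$. Hence the average of $r_\alpha^2$ is $o(n)$.

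Apply Lemma 8, and put $p_{i\alpha}=p^0_{i\alpha}+f_{\alpha\beta}/x_i$. On fixed edges, let $p_{i\alpha}$ be the assigned value. Then $p_{i\alpha}+p_{i\beta}=1$, and every free share is $\frac12+O(n^{-0.05})$. Outside a negligible set,
$$\text{the fractional load of }\alpha\text{ is at most }\Lambda+4^{-n}. \tag{13}$$
The average of $\sum_\beta f_{\alpha\beta}^2$ is $o(1)$. By (12), the average of $\sum_{i\text{ free}}(p_{i\alpha}-\frac12)^2$ is at most $\Gamma+o(1)$.

**Moving entropy.** The quantity
$$S_\alpha=\tfrac12\sum_{i\in\partial\alpha}h(p_{i\alpha})+A$$
plays the role of the Bethe entropy of generator $\alpha$. At uncrowded core vertices it is $O(n^{0.95})$. On free edges, $h(p)=\log2-(2+o(1))(p-\frac12)^2$. So the average of $S_\alpha$ over these vertices is at least
$$L-\Gamma+A-o(1)=3\gamma-o(1).$$

Individual values of $S_\alpha$ may be negative. Apply Lemma 8 with $r_\alpha=2\gamma-S_\alpha$, again taking $r_\alpha=0$ at crowded vertices. If $f'$ is the resulting flow, put $w_{i\alpha}=\frac12+f'_{\alpha\beta}/h(p_{i\alpha})$ on free edges, and $w_{i\alpha}=\frac12$ on fixed edges. Then $w_{i\alpha}+w_{i\beta}=1$ and $w_{i\alpha}=\frac12+O(n^{-0.05})$. At all core vertices outside a negligible set,
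$$\sum_{i\in\partial\alpha}(1-w_{i\alpha})h(p_{i\alpha})+A=S_\alpha-\sum_\beta f'_{\alpha\beta}\ge3\gamma/2. \tag{14}$$

Call a generator *defective* if it is crowded, or if it lies in the core and violates (13) or (14). Give each nondefective core generator the belief $\mu_\alpha$ of Proposition 7. If it is not weak, take $\Pi$ among its exits, which are free edges. Give every other generator the product law with means $p_{i\alpha}$.

Independent coordinates satisfy $I(\sigma;\tau)\ge\sum I(\sigma_i;\tau_i)$, so **every** belief satisfies (7). At each nondefective generator, every state in the support of the belief has load at most $\Lambda+4^{-n}+(1+o(1))\varepsilon\le y$.

### 4.4 From beliefs to switches

**Lemma 9.** *W.o.p. there is a configuration whose restriction to $\alpha$ lies in the support of $\mu_\alpha$ for all $\alpha$ outside a negligible set.*

*Proof.* Write $\bar e$ for the partner of a half-edge $e$. Its message $\chi_0(e)$ is the edge mark, as seen from $e$. Its message $\chi_{t+1}(e)$ records $\chi_t(e)$, the number of $e$ at its vertex, the mark of that vertex, and the list of $\chi_t(\bar e')$ for all half-edges $e'$ there.

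For a large fixed $t$, the *color* of $e$ is $(\chi_t(e),\chi_t(\bar e))$. The *type* of a vertex is its mark together with its list of colors. The color determines $p$ and $w$, and the type determines $\mu_\alpha$. Because of the direction marks, no color equals its reverse.

Any new pairing that joins each color to its reverse reproduces the same messages, by induction on their depth. All these marked pairings are equally likely. So, given the types, opposite color classes are joined by independent uniform bijections. We condition on the types. The estimates below are uniform in them.

Choose a $0/1$ labeling of the half-edges in which, for each type, every pattern occurs a number of times within one of that prescribed by its belief. Change a number of labels that is bounded in $M$, so that the ones in each color class are as numerous as the zeros in the reverse class. Let $Z$ count the configurations that have the same pattern counts as this labeling. Stirling's formula gives
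$$\mathbb EZ=\exp\Big(\sum_\alpha H(\mu_\alpha)-\sum_{\text{edges }i}h(p_i)+o(M)\Big).$$

In $\mathbb EZ^2$, group the pairs of labelings by their empirical joint laws on the types. There are polynomially many groups. Write $\pi_\alpha$ for the joint law on the type of $\alpha$. Write $\pi_i$ for the empirical joint law on either color class of edge $i$; for a contributing pair, these two laws agree after complementation. Let $I(\pi)$ denote the mutual information of a joint law $\pi$. Stirling's formula shows that the group contributes
$$\exp\Big(\sum_{\text{edges }i}I(\pi_i)-\sum_\alpha I(\pi_\alpha)+o(M)\Big)$$
to $\mathbb EZ^2/(\mathbb EZ)^2$.

By uniform continuity, we may treat each $\pi_\alpha$ as an exact self-coupling of $\mu_\alpha$, at a cost of $o(M)$. The law on a color class is the average of the one-coordinate laws $\pi_{\alpha,i}$ in that class. These have the same marginals, and mutual information is convex when the marginals are fixed. Using $w_{i\alpha}+w_{i\beta}=1$ and then (7), we get
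$$\sum_iI(\pi_i)\le\sum_\alpha\sum_{i\in\partial\alpha}w_{i\alpha}I(\pi_{\alpha,i})+o(M)\le\sum_\alpha I(\pi_\alpha)+o(M).$$
Thus $\mathbb P(Z>0)\ge e^{-o(M)}$.

Let $X$ be the least number of generators outside their supports, over all configurations. It is bounded in $M$ when $Z>0$. A transposition in one of the bijections changes $X$ by at most four. Azuma's inequality for random bijections gives $\mathbb P(|X-\mathbb EX|>u)\le2e^{-cu^2/(nM)}$. It follows first that $\mathbb EX=o(M)$, and then that $X$ is negligible except with exponentially small probability. ∎

### 4.5 Removing the last overloads

We need a selection principle for good graphs.

**Lemma 10.** *Let $\mathcal F$ be a rooted forest in a good graph $G$, of depth at most $J$. Let $W$ be a negligible vertex set. Suppose that each vertex of $W$ is given $m$ edges outside $\mathcal F$ that lead to vertices of $\mathcal F$, and that all these edges are distinct. Then one can select $j_0$ edges for each vertex of $W$ so that all the selected edges lead to different trees.*

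*Proof.* Otherwise Hall's theorem gives a set $W'\subset W$ whose edges reach fewer than $j_0|W'|$ trees. Take these edges together with the paths from their ends to the roots. This subgraph has
$$u\le(1+m(J+1))|W'|\le mn|W'|/2$$
vertices. It has at least $u+(m-j_0-1)|W'|=u+m|W'|/2$ edges. This contradicts (G2). ∎

*Completion of the proof of Theorem 1(a).* Take the configuration of Lemma 9 and return to the true demands, which can only lower the loads. Let $U_0$ consist of the defective generators and those outside their supports. A reserved edge that is wrongly assigned has both ends in $U_0$, and we reset it.

Enlarge $U_0$ by repeatedly adding a vertex with at least three edges into the current set. By (G2), the final set $U$ satisfies $|U|\le2|U_0|$. We make three changes.

*First, empty $U$.* Give every unreserved edge leaving $U$ to its outer endpoint. By (G2) and Hall's theorem, the unreserved edges inside $U$ can be assigned with at most two per vertex. Each vertex serves at most one reserved edge. So the loads in $U$ are at most $(D-R+4)b\le y$, by (1). Every other load is at most $y+2b$, and only neighbors of $U$ can be overloaded.

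*Second, relieve the weak generators.* By (1), an overloaded weak generator serves at least $cn$ edges. It lies outside $U$, so it is uncrowded and has at most two edges into $U$. Hence it serves $m$ unreserved edges that lead to nonweak vertices outside $U$.

Apply Lemma 10 to the forest of isolated vertices, and let each overloaded weak generator give away its $j_0$ selected edges. Since $j_0a\ge3b$, these generators are no longer overloaded. All loads are now at most $y+3b$. The overloaded generators are nonweak, lie outside $U$, and form a negligible set.

*Third, use the escape routes.* Each overloaded generator served at least $m$ of its exits at the start, and has given none away. Apply Lemma 10 to the reserved forest. Hand each selected exit to its other endpoint, and switch every edge on the path from there to the sink.

These paths are vertex-disjoint. Each vertex on such a path, other than the sink, exchanges a consumer for a smaller one. Each sink gains at most $b$, which we offset by deleting its dummy load. Each overloaded generator sheds at least $j_0a\ge3b$. All loads are now at most $y$. ∎

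## 5. Control algorithms

### 5.1 Local rules

We compare the outputs of a rule on two correlated sets of demands. This is an overlap-gap argument of the kind introduced in [18] and applied to number partitioning in [19].

*Proof of Theorem 3.* It suffices to show that, on the tree, the root is overloaded with probability greater than $2R^{-4}$. Suppose not. Total load equals total demand on every finite grid, so the mean load of the root is $D\bar x$. Loads are at most $CR$, and therefore
$$\mathbb E\,|\text{load}-D\bar x|\le CR^{-2-\delta}. \tag{15}$$

Resample each shared demand independently with probability $t$, keeping all other inputs. Let $\sigma$ and $\sigma'$ be the outputs on the old and new demands $x$ and $x'$. Regard the change in load,
$$\Psi_\alpha=\sum_{i\in\partial\alpha}(\sigma_{i\alpha}x_i-\sigma'_{i\alpha}x_i'),$$
as a formal linear form in the old demands and the freshly sampled ones. Let $X$ be the set of generators whose form is not identically zero.

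On the tree, the probability of belonging to $X$ is a polynomial in $t$. It is zero at $t=0$. At $t=1$ it is at least $1/2$, since every generator that serves an edge then belongs to $X$. Choose $t$ so that it equals $1/n$. Then $|X|=M/n+o(M)$ with probability tending to one.

Put $s=n^{-1-\delta/2}$, and let $X'\subset X$ consist of the generators at which the value of the form has modulus at most $s$. By (15) and Markov's inequality, $|X'|\ge(1-o(1))|X|$.

We claim that the forms indexed by $X'$ have rank $|X'|-o(M)$. Each variable of a resampled edge appears in exactly one form. The variable of any other edge appears, if at all, in the forms of its two endpoints with opposite signs. Join two vertices of $X'$ when their forms share a variable.

The coefficients of a linear dependence are constant on each component of this graph. They vanish on any component in which some variable appears only once. In each remaining component all degrees are at least two, because a form with a single term has modulus at least $a>s$. Such a component contains a cycle. By (G3) there are $o(M)$ of them, which proves the claim.

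Now condition on $G$ and on the set of resampled edges. By (3), with probability tending to one, every set of size between $M/(2n)$ and $2M/n$ spans at most $o(\log n)$ edges per vertex.

The forms are determined by $X$ and by the two assignments of the edges inside $X$. Indeed, an edge leaving $X$ contributes only if it is resampled, and then its endpoint in $X$ serves it both times. For each size of $X$, the number of choices of $X$, $X'$ and the forms is therefore at most
$$\binom M{|X|}\,2^{|X|}\,4^{o(\log n)|X|}=n^{(1+o(1))|X|}.$$
By (4), a fixed choice of the stated rank has $|\Psi_\alpha|\le s$ throughout $X'$ with probability at most $n^{-(1+\delta/2-o(1))|X|}$. The union bound tends to zero as $M\to\infty$. This is a contradiction. ∎

### 5.2 Grids made of blocks

If the grid can be designed, one can use short blocks with exhaustive search, as for the inner codes of Forney's construction [20].

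**Corollary 11.** *Assume (1), fix $\gamma\in(0,1)$, and let $R$ be large and fixed. For every large $M$ there is a grid with $DM$ consumers and $(D+R)M$ lines on which a configuration with reserve $(1+\gamma)\varepsilon_R$ is found with probability at least $1-1/M$, using a number of arithmetic operations polynomial in $M$. The degree of the polynomial depends on $R$, $\gamma$ and the demand law.*

*Proof.* Put $K=2/c_R$, with $c_R$ from Theorem 1. Divide the generators into blocks whose sizes lie between $K\log M$ and $3K\log M$. On each block use a graph that satisfies Theorem 1(a). Each block is UNSAT with probability at most $M^{-2}$. It has at most $2^{3RK\log M}$ configurations, and we test all of them. ∎

## 6. Summary and path forward

For bounded continuous demands satisfying (1), the critical reserve of the random grid is $(1+o(1))\varepsilon_R$ as $R\to\infty$. Both sides of the proof lead to the same average Bethe entropy, $\log(\varepsilon/\varepsilon_R)+o(1)$. In this asymptotic sense, the entropy criterion proposed in [1] gives the correct transition. Redesigning the grid can gain at most a constant factor, while local control of the random grid needs a reserve of at least $R^{-2-o(1)}$.

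Several questions remain open.

**A. Small degrees.** We do not prove that the belief propagation prediction is exact at any fixed $R$. For comparison only, evaluating (2) at $D=3$, $R=2$, $\Delta=0.2$ and unit capacity gives a critical mean demand of about $0.308$. The numerical value in [1] is about $0.301$.

**B. Wider demand laws.** The second inequality in (1) is used only in Lemma 5, and we have not optimized it. Without a condition of this kind, rare generators with too little demand within reach may determine the reserve.

**C. Nonlocal control.** Theorem 3 covers any bounded number of rounds of message passing. It does not cover WalkGrid or decimation run to completion. We do not know whether local rules attain reserve $R^{-2+o(1)}$, or whether a polynomial-time algorithm attains an exponentially small reserve on the random grid.

**D. The best design.** Theorem 2 leaves the optimal constant over all grids undetermined.
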